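# Polynomially Many States Suffice for Near-Optimal Multistage Stochastic Unit Commitment under Bounded Cost and Off-Time Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact dynamic program for committing $n$ generators has at least $2^n$ states. From the generator data alone, we build a dynamic program with polynomially many states that is within a factor $1+\varepsilon$ of optimal for every demand process. This gives a polynomial-time approximation scheme for multistage stochastic unit commitment with a discretized pump-storage plant, on any scenario tree or finite Markov chain.

We assume that all units are initially off, that final runs are completed, and that there are no ramping or network constraints. We also assume that each cost curve has bounded steepness. A unit with a minimum off-time must have an off-time at most proportional to its own time constant, and an output that can be purchased at a bounded markup. When purchases are impossible and off-times are two periods long, no constant-factor approximation exists unless P = NP.

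## 1 Stochastic Unit Commitment Problem

A system operator must decide which generators to run while the future load is still unknown. Start-up costs, minimum on and off times, and stored water tie each decision to the later ones. Dynamic programming handles all of this exactly, but it must record the status of every generator. A priority list needs only $n+1$ combinations, but it carries no guarantee. We ask how many states are needed to be nearly optimal.

There are $n$ units and $T$ periods. Unit $i$ operates between the levels $g_i$ and $G_i>0$ at a convex nondecreasing cost $f_i$, and $r_i=f_i(g_i)>0$. Surplus power is free, so we set $f_i=r_i$ on $[0,g_i]$. A *run* is a maximal interval in which the unit is on. Each run incurs a start-up cost $S_i\ge0$ and lasts at least $L_i$ periods. Consecutive runs are separated by at least $l_i$ periods. Here $1\le L_i,l_i\le T$.

All units are initially off and free to start. A run in progress at time $T$ must be completed and paid for, so every useful schedule ends by period $2T$. A schedule is denoted by $u$, its 0/1 sequence for unit $i$ by $u^i$, and its set of running units in period $t$ by $u_t$. If $|v|$ and $\rho(v)$ count the ones and the runs of a sequence $v$, the commitment cost is

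$$c(u)=\sum_i c_i(u),\qquad c_i(u)=r_i|u^i|+S_i\,\rho(u^i).$$

Power can be purchased at a price $\Lambda\in(0,\infty]$, where $\Lambda=\infty$ forbids purchases. The remaining cost of serving a load $y$ with a set $A$ of units is

$$V(A,y)=\min\Big\{\sum_{i\in A}(f_i(x_i)-r_i)+\Lambda x_0:\ x_0+\sum_{i\in A}x_i\ge y,\ x_0\ge0,\ 0\le x_i\le G_i\Big\}.$$

As in [14], the pump-storage plant has finitely many water levels, and $h_0$ and $h_T$ are prescribed. A permitted change from level $h$ to level $h'$ consumes an amount $H(h,h')$ of electricity, which is negative when the plant generates.

The demand $d_t$ is a function of the state $\xi_t$ of a finite, time-dependent Markov chain. A scenario tree is the special case in which the states are the scenario bundles. A general chain can describe exponentially many scenarios. The problem is

$$z^*=\min\ \mathbb E\Big[c(u)+\sum_{t=1}^T V\big(u_t,\ d_t+H(h_{t-1},h_t)\big)\Big],\tag{1}$$

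where $u_t$ and $h_t$ may depend only on $\xi_1,\dots,\xi_t$.

The *time constant* of unit $i$ is $\tau_i=L_i+S_i/r_i$, so its cheapest run costs $r_i\tau_i$. We fix a constant $\kappa\ge1$ and make two assumptions about every unit.

- **(A1)** $G_if_i'(G_i)\le\kappa r_i$, where $f_i'$ is the left derivative.
- **(A2)** Either $l_i=1$, or both $l_i\le\kappa\tau_i$ and $\Lambda G_i\le\kappa r_i$.

A quadratic cost with nonnegative coefficients satisfies (A1) whenever $2(G_i/g_i)^2\le\kappa$. If all $l_i=1$, demand may be a hard constraint. Capacities, start-up costs and minimum on-times may differ among the units by arbitrary factors.

Pang, Sheblé, and Albuyeh [13] compare dynamic programs whose states are truncated by means of priority lists. Their evaluation is experimental. Bendotti, Fouilhoux, and Rottner [3] show that the deterministic problem is strongly NP-hard. Guan, Pan, and Zhou [10] solve the stochastic problem of a single unit in polynomial time.

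Bertsekas, Lauer, Sandell, and Posbergh [5] avoid the large state space by Lagrangian relaxation and bound the deterministic duality gap. Takriti, Birge, and Long [14], whose work is our starting point, set dynamic programming aside because of its storage needs and decompose by scenario. Their gap bound pays for forcing the whole fleet on at every branching time. Brown and Zhang [7] prove additive guarantees for Lagrangian policies in large weakly coupled systems, and Brown and Smith [6] develop such policies for unit commitment. These results do not give a prescribed relative error on a given instance.

The closest result is that of Albers and Quedenfeld [1], which is stated for servers with start-up costs. They also restrict a dynamic program to a subset of its states, and they obtain a $(1+\varepsilon)$-approximation. Their demand is known in advance, there are no minimum on or off times, and the running time is exponential in the number of distinct units. Halman et al. [11] give approximation schemes for stochastic dynamic programs with a one-dimensional state. We know of no published relative-error scheme for (1) with an unbounded number of distinct units.

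In this paper, we show under (A1) and (A2) that

$$(2\tau^*)^{C}\log(2W)\ \text{ states per period},\qquad \tau^*=\max_i\tau_i,\quad W=\sum_i r_i\Big/\min_i r_i,$$

describe the thermal system to within a factor $1+\varepsilon$ (Theorem 6.2). The constant $C$ depends only on $\kappa$ and $\varepsilon$, and the states do not depend on the demand. A polynomial-time approximation scheme for (1) follows (Theorem 7.1). Section 8 shows that, unless P = NP, the scheme cannot be made fully polynomial and the price condition in (A2) cannot be dropped.

The main obstacle is nonanticipativity. We cannot round a start to an earlier time or guess which units will matter later. We therefore imitate an arbitrary schedule as it unfolds. Several devices are borrowed: large and small items [12], grouping by rank [8], randomly shifted dyadic partitions [2], and randomly offset geometric budgets [9]. The smoothing in Section 6 resembles the balancing of a quadtree [4].

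## 2 Generator Types

Let $\delta\le1/2$ be a power of $1/2$. Constants in $O(\cdot)$ depend only on $\kappa$. Unit $i$ has *scale* $j$ if $2^j\le\tau_i<2^{j+1}$, and $D$ is the largest scale. Every feasible schedule satisfies

$$r_i\,2^j\rho(u^i)\le c_i(u).\tag{2}$$

At scale $j$, time is divided into consecutive *slots* of $\Delta_j=\max\{1,\delta^22^j\}$ periods. The normalized cost curve $\psi_i(y)=(f_i(yG_i)-r_i)/r_i$ is convex and nondecreasing on $[0,1]$, and $\psi_i(0)=0$. It is $\kappa$-Lipschitz by (A1). The *type* of unit $i$ consists of the following data:

- its scale $j$;
- its on-time in slots, $a=\lceil L_i/\Delta_j\rceil$;
- a reduced off-time in slots, $b=l_i$ if $\Delta_j=1$, and $b=\max\{0,\lfloor l_i/\Delta_j\rfloor-2\}$ otherwise;
- the number $\sigma\le2^{j+1}$ obtained by rounding $S_i/r_i$ up to a multiple of $\delta2^j$;
- the integers $\lfloor\psi_i(k\delta)/\delta\rfloor$, $k=0,\dots,1/\delta$.

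Both alternatives in (A2) give $l_i\le\kappa2^{j+1}$. Hence each scale has at most $N$ types, for an integer $N$ that depends only on $\kappa$ and $\delta$. Two units of one type satisfy $|\psi_i-\psi_{i'}|\le2\kappa\delta$. Also,

$$0\le l_i-b\Delta_j\le3\delta^22^j.\tag{3}$$

The *mass* $m_i$ is $r_i$ rounded up to an integer power of $1+\delta$, and the *efficiency* is $e_i=G_i/m_i$. A set $A'$ *covers* a set $A$ if, for each type and each $e$, the units of that type with efficiency at least $e$ have at least as much mass in $A'$ as in $A$.

**Proposition 2.1** *If $A'$ covers $A$, then $V(A',y)\le V(A,y)+O(\delta)\sum_{i\in A}r_i$ for every load $y$.*

**Proof** Within each type, match the mass of $A$ to that of $A'$ in order of decreasing efficiency. This gives numbers $\pi_{ii'}\ge0$ with $\sum_{i'}\pi_{ii'}=m_i$ and $\sum_i\pi_{ii'}\le m_{i'}$. They are positive only for units of the same type with $e_{i'}\ge e_i$.

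Suppose each $i\in A$ operates at a fraction $y_i$ of its capacity. Operate $i'\in A'$ at the fraction $\sum_i\pi_{ii'}y_i/m_{i'}$, and keep the purchase unchanged. The output is $\sum\pi_{ii'}e_{i'}y_i\ge\sum_iG_iy_i$. By convexity and $\psi_{i'}(0)=0$, its cost is at most

$$\sum_{i,i'}\pi_{ii'}\psi_{i'}(y_i)\le\sum_{i\in A}m_i\big(\psi_i(y_i)+2\kappa\delta\big)\le\sum_{i\in A}r_i\big(\psi_i(y_i)+O(\delta)\big).\qquad\blacksquare$$

## 3 Single-Generator Sub-Problem

Our dynamic program will sometimes forget the history of a unit. We therefore let it request schedules that violate the on and off times, and we charge it enough to pay for the correction.

### 3.1 Charges

A *word* is a 0/1 sequence indexed by an interval of periods. Fix a type. A run of a word has an *on-fault* if it contains fewer than $a$ complete slots. It has an *off-fault* if the string of zeros that follows it within the word contains fewer than $b$ complete slots. Let $\phi(v)$ be the number of faults, and let $p=50\kappa^2$. The *charge* of $v$ is

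$$\chi(v)=|v|+\sigma\rho(v)+p\,2^j\big(\delta\rho(v)+\phi(v)\big).$$

When a word belongs to a unit, $\chi$ refers to the type of that unit.

Joining two adjacent words never increases the total charge, because every fault of a joined run is also a fault of its last piece. Cutting a word in two adds at most one run and three faults, so it adds $O(2^j)$ to the charge.

### 3.2 Executing a Request

**Proposition 3.1** *Let a word $v$, which begins in period 1, be revealed one period at a time. There is a randomized nonanticipative rule that produces a feasible schedule $u^i$ for unit $i$ with*

$$\mathbb E\big[c_i(u)+\Lambda G_i\cdot\#\{t:v_t=1,\ u^i_t=0\}\big]\le r_i\chi(v).$$

*If $l_i=1$, the unit is on whenever it is requested.*

**Proof** Switch the unit off as soon as it is not requested and has been on for $L_i$ periods. Number the runs of $v$. Let $w_k$ be the number of periods that must pass, from the beginning of run $k$, before the unit may be on. Thus $w_k=0$ if it is already on or is free to start. There are two cases.

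1. If $w_k\le\delta2^j$, start the unit as soon as this is permitted.
2. Otherwise, call the run *late*. Start the unit after a further delay drawn uniformly from $\{0,\dots,2L_i-1\}$.

In both cases, the start is cancelled if run $k$ has already ended. If $l_i=1$, all $w_k$ are zero and no request is missed.

Let $o_k<L_i$ be the number of compulsory on-periods left when run $k$ ends. The rule has three properties.

- If run $k$ has no off-fault, then $w_{k+1}\le o_k+3\delta^22^j$ by (3).
- If run $k$ is not late and has no on-fault, then its length is at least $L_i$, so $o_k\le w_k$.
- If run $k$ is late, then $o_k>0$ only when the start falls in its last $L_i-1$ periods. This has conditional probability less than $1/2$.

Call a run *bad* if it has a fault, or if it is late and $o_k>0$. Let $k$ be a late run and $k'$ the preceding late run, with $k'=0$ if there is none. Suppose that no run with index in $[k',k-1]$ is bad. The first two properties and $w_1=0$ then give $w_k\le3\delta^22^j(k-k')$, so $k-k'>1/(3\delta)$.

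These index intervals are disjoint. Writing $\rho=\rho(v)$ and $\phi=\phi(v)$, we obtain

$$\mathbb E\,\#\text{late}\le\mathbb E\,\#\text{bad}+3\delta\rho\le\phi+\tfrac12\mathbb E\,\#\text{late}+3\delta\rho .$$

The expected number of runs that are late or have an on-fault is therefore at most $3\phi+6\delta\rho$.

Each such run causes at most $l_i+2L_i$ missed periods and $L_i$ unrequested on-periods. By (A2), these cost at most $8\kappa^22^jr_i$. Any other run causes at most $\delta2^j$ periods of each kind. The expected cost of all these periods is at most

$$r_i2^j\big[(\kappa+1)\delta\rho+8\kappa^2(3\phi+6\delta\rho)\big]\le r_i\,p\,2^j(\delta\rho+\phi).$$

The requested on-periods and the at most $\rho$ starts cost no more than $r_i(|v|+\sigma\rho)$. $\blacksquare$

### 3.3 Aligning Shut-Downs with Slots

Let $u$ be a feasible schedule that ends by period $2T$. Prolong each run, if necessary, until it ends at the end of a slot and contains $a$ complete slots. Let $\bar u^i$ be the union of the prolonged runs of unit $i$. We regard it as a word on the periods $1,\dots,T'$, where $T'=3T+2^{D+1}$. Note that $\bar u_t$ contains $u_t$ and depends only on $u_1,\dots,u_t$.

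**Proposition 3.2** *The words $\bar u^i$ have no faults, and $\sum_im_i\chi(\bar u^i)\le(1+O(\delta))\,c(u)$.*

**Proof** If $\Delta_j=1$, nothing is prolonged, and feasibility excludes faults. Otherwise, each run grows by fewer than $2\Delta_j$ periods. Every remaining gap then begins at a slot boundary and has length at least $l_i-2\Delta_j$, so it contains $b$ complete slots. The choice of $T'$ gives the same after the last run. There are no on-faults by construction.

In both cases, $\chi(\bar u^i)\le|u^i|+\rho(u^i)\big(S_i/r_i+O(\delta2^j)\big)$. Now use (2) and $m_i\le(1+\delta)r_i$. $\blacksquare$

## 4 Truncated Priority Lists

We next show that, once the mass in use is bounded, a fixed number of groups of units can imitate a whole type. Set

$$Q=\frac1\delta,\qquad J=\delta^{-3}+1,\qquad\beta=\frac{1}{QJN\,16^Q},\qquad\alpha=\frac{\beta^4}{J}.$$

Given a type and a *budget* $B>0$, we construct their *pool* as follows.

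1. Discard the units of mass greater than $B$. Form one *heavy list* for each mass value in $[\alpha B,B]$, and one *light list* of all units of mass below $\alpha B$. Sort every list by decreasing efficiency.
2. In a heavy list, each unit is a *group*. Cut the light list into consecutive groups of mass in $[\alpha B,2\alpha B)$; its last group may be lighter.
3. Cut each list into consecutive *windows*, each a shortest string of groups of mass at least $B$, and possibly a lighter remainder. If the list has at least $1/\beta$ windows, *truncate* it after the first $1/\beta$.

The pool consists of the groups that remain. There are at most $2+\log_{1+\delta}(1/\alpha)$ lists, and each contributes at most $1+2/(\alpha\beta)$ groups. The size of a pool is thus bounded in terms of $\kappa$ and $\delta$.

**Proposition 4.1** *Let words $v^i$, for the units of one type of scale $j$, be revealed period by period on an interval that meets at most $J$ slots. Suppose that the units that are ever on have total mass at most $B$, and that no word changes from 1 to 0 inside a slot. Then a randomized nonanticipative rule produces words $\hat v^i$ with the following properties.*

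1. *They are identical within each group of the pool and zero outside the pool.*
2. *In every period, the units on in $\hat v$ cover the units on in $v$.*
3. $\mathbb E\sum_im_i\chi(\hat v^i)\le\sum_im_i\chi(v^i)+O(\beta J2^jB)$.

*The rule does not need to know when the interval ends.*

**Proof** Draw each list, before truncation, as a segment starting at 0, in which unit $i$ occupies an interval of length $m_i$. Let $A_t$ be the part of the segment that is on in period $t$. For subsets of the segment, $|\cdot|$ denotes length. We proceed in three steps.

*Step 1: Moving into the pool.* In a list that is not truncated, every point keeps the word of its unit. In a truncated list, choose one of the $1/\beta$ windows uniformly at random. Points before this window keep their words. When a unit in or after the window is first switched on, assign its word to the leftmost unassigned interval of the window having the same length. There is always room, since the window has mass at least $B$. All other points receive the zero word. In a heavy list, the assigned intervals are whole units.

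The integral of the charge over the segment is unchanged. Let $F_t$ be the set of points now on in period $t$. Let $X$ be the mass of the units of the chosen window that are ever on in $v$, with $X=0$ if the list is not truncated. Considering $q$ before, inside, and after the window gives

$$|F_t\cap[0,q]|\ge|A_t\cap[0,q]|-X\qquad\text{for all }t,q.\tag{4}$$

The sum of $\mathbb EX$ over all lists is at most $\beta B$.

*Step 2: Sampling.* At the outset, each group chooses an independent uniform point of its own interval. It then copies the word of that point. This preserves the expected charge and changes nothing in a heavy list. Let $F'_t$ be the union of the groups now on. Define the *shortfall* of a list by

$$Y=\max_{t,q}\big(|A_t\cap[0,q]|-|F'_t\cap[0,q]|\big)\ge0.$$

In the light list, let $\nu$ be the measure that places the mass of each group at its chosen point. Only one group can straddle $q$, so

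$$|F'_t\cap[0,q]|\ge\nu(F_t\cap[0,q])-2\alpha B.\tag{5}$$

Within a slot, the sets $F_t$ increase and have length at most $B$. Mark the first period of the slot that lies in our interval. Then mark each period in which $|F_t|$ has grown by more than $\beta B$ since the last mark. For every marked $t$, take the initial parts of $F_t$ of lengths $0,\beta B,2\beta B,\dots$ as *test sets*. There are at most $4J/\beta^2$ of them, and they do not depend on the chosen points. Every set $F_t\cap[0,q]$ contains a test set whose length is smaller by at most $2\beta B$.

Given the window, $\nu(F)$ has mean $|F|$ and variance at most $2\alpha B|F|\le2\alpha B^2$ for each test set $F$. Therefore

$$\mathbb E\max_F\big|\nu(F)-|F|\big|\le\big(8J\alpha/\beta^2\big)^{1/2}B\le3\beta B.$$

Together with (4) and (5), this shows that the sum of $\mathbb EY$ over all lists is at most $8\beta B$.

*Step 3: Repair.* In each period and each list, also switch on the shortest prefix of groups that meets two conditions.

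- (a) It contains the prefix of the preceding period, if that period lies in the same slot.
- (b) The resulting on-set has at least as much mass as $A_t$ in every interval $[0,q]$.

This prefix lies in the pool, because the first window, or the entire list if it has no window, satisfies (b). The units with efficiency at least $e$ form an initial part of every list, so (b) gives the covering property.

Call a group *extra* in period $t$ if it belongs to the prefix but not to $F'_t$. We claim that the extra mass never exceeds $Y'$, where $Y'=Y+2\alpha B$ for the light list and $Y'=Y$ for a heavy list. While the prefix is unchanged within a slot, the extra mass cannot grow, since $F'_t$ increases. When the prefix is longer than (a) requires, the prefix with one group fewer violates (b). Any prefix with extra mass at least $Y$ satisfies (b), so this shorter prefix has extra mass below $Y$. This proves the claim for the light list. It also proves it for a heavy list, where $Y$ and the extra mass are multiples of the common unit mass.

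It remains to count the added charge, one slot at a time. The added ones contribute at most $\Delta_jY'\le2^jY'$. A group that is extra in the last period of the slot (within our interval) receives one new string of ones. This adds at most one run and three faults, and such groups have mass at most $Y'$.

For every other group, the repair at most advances a start within its slot. This creates no run and no on-fault. It creates no off-fault either, since that slot was not a complete slot of zeros. The repair therefore adds $O(2^jY')$ per slot, and $O(\beta J2^jB)$ in expectation over all slots and lists. $\blacksquare$

## 5 Reduced Dynamic Programming Formulation

Budgets will be powers $16^k$ with $k_{\min}\le k\le k_{\max}$. Here $k_{\min}$ is the largest integer with $16^{k_{\min}+Q}<\min_im_i$, and $k_{\max}=\lceil\log_{16}\sum_im_i\rceil+Q$.

A *phase* of scale $j$ consists of an interval of periods, a budget $B$, and a word on that interval for every group in the pools of budget $B$ and scale $j$. The other units of that scale receive the zero word. A *plan* partitions the periods $1,\dots,T'$ into phases, separately for each scale $j=0,\dots,D$. In every period, the exponents of the current budgets must satisfy

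$$|k_j-k_{j+1}|\le Q,\qquad j=0,\dots,D-1.\tag{6}$$

The *charge of a plan* is the sum, over all phases and units, of mass times charge. The plan *requests* the set $R_t$ of units whose word has a one in period $t$.

Plans are the paths of a layered graph. A node in layer $t$ records the exponents $k_0,\dots,k_D$. For each group in a current pool, it also records four items:

- the current bit;
- the number of complete slots in the current string of equal bits, capped at $\max\{a,b\}$;
- whether that string has filled the current slot so far;
- whether the group has been on in this phase.

An arc specifies the scales that begin a new phase, their new exponents, and the next bits. Its length is the charge that these choices add, where a fault is charged when the relevant string or phase ends. Final arcs close all phases. The length of a path is then the charge of its plan.

There are $O(Q+\log W)$ choices for $k_0$. By (6), each further exponent has at most $2Q+1$ choices. The remaining data take a number of values per scale that is bounded in terms of $\kappa$ and $\delta$. Since $2^{D+1}\le2\tau^*$, each layer has at most

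$$(2\tau^*)^{C}\log(2W)\tag{7}$$

nodes, with $C=C(\kappa,\delta)$. At most $2^{D+1}$ arcs join any two nodes. Note that (6) is essential for this count. Without it, the factor $\log(2W)$ would be raised to the power $D+1$.

The reduced problem is to choose a plan and the water levels nonanticipatively so as to attain

$$\hat z=\min\ \mathbb E\Big[\text{charge}+\sum_{t=1}^TV\big(R_t,\ d_t+H(h_{t-1},h_t)\big)\Big].\tag{8}$$

## 6 Error Estimation

To imitate a schedule by a plan, we must choose the budgets without knowing the future. They must be large enough for Proposition 4.1, change rarely, and satisfy (6).

**Proposition 6.1** *There is a randomized nonanticipative rule that turns every feasible schedule $u$ ending by period $2T$ into a plan such that $R_t$ always covers $u_t$, and the expected charge is at most $(1+O(\delta))\,c(u)$.*

**Proof** We imitate the schedule $\bar u$ of Section 3.3. Choose $\zeta$ uniformly from $\{0,\dots,Q2^D-1\}$. The *blocks* of scale $j$ are the intervals of $Q2^j$ periods whose last period is congruent to $\zeta$ modulo $Q2^j$. Join each block of scale $j\ge1$ to its two halves. This gives a forest of maximum degree three. We denote its graph distance by $\operatorname{dist}$, and the scale of a block $I$ by $j(I)$.

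Let $U_t(I)$ be the mass of the units of scale $j(I)$ that are on in $\bar u$ in some period of $I$ not later than $t$. We smooth these numbers over the forest:

$$\tilde U_t(I)=\max_{I'}\,16^{-\operatorname{dist}(I,I')}\,U_t(I').$$

Both quantities are nondecreasing in $t$. Let $U(I)$ and $\tilde U(I)$ be their final values. At most $3^s$ blocks lie at distance $s$ from $I'$, and their scales are at most $j(I')+s$. Hence

$$\sum_I2^{j(I)}\tilde U(I)\le\sum_{s\ge0}\Big(\frac6{16}\Big)^s\sum_{I'}2^{j(I')}U(I')=O(c(u)).\tag{9}$$

For the last step, a run of length $\ell$ meets at most $2+\ell/(Q2^j)$ blocks of its scale. Unit $i$ therefore contributes at most $m_i\big(2^{j+1}\rho(\bar u^i)+|\bar u^i|\big)$ to the sum over $I'$. By (2) and Proposition 3.2, these contributions total $O(c(u))$.

Independently of $\zeta$, choose $\omega$ uniformly from $\{0,\dots,Q-1\}$. In period $t$, let $I$ be the current block of scale $j$, and put

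$$k_j=\min\{k\ge k_{\min}:\ k\equiv\omega\ (\mathrm{mod}\ Q),\ \ 16^k\ge\tilde U_t(I)\}.$$

This number is known in period $t$ and is at most $k_{\max}$. The current blocks of scales $j$ and $j+1$ are adjacent in the forest, so their values of $\tilde U_t$ differ by a factor of at most 16. This gives (6).

Begin a new phase of scale $j$ whenever the block or $k_j$ changes. A phase meets at most $J$ slots, and the units of its scale that $\bar u$ uses during it have mass at most its budget. We can therefore apply Proposition 4.1 to each type in each phase. The result is a plan in which $R_t$ covers $\bar u_t$, and hence $u_t$. Its charge can exceed $\sum_im_i\chi(\bar u^i)$ for three reasons.

1. *Cuts at the ends of blocks.* The words $\bar u^i$ have no faults, and their runs end with slots. A cut therefore matters only if it follows a period of a run or one of the next $b\Delta_j\le\kappa2^{j+1}$ periods. Each position is cut with probability $1/(Q2^j)$, at a charge of $O(2^j)$ per unit of mass. The expected increase is
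$$O(1/Q)\sum_im_i\big(|\bar u^i|+2^{j}\rho(\bar u^i)\big)=O(\delta)\,c(u),$$
where $j$ is the scale of unit $i$.

2. *Cuts at changes of budget.* Suppose the budget $B$ is abandoned inside block $I$. Then $B<\tilde U(I)$. Only units that have already been on in $I$ are affected by the cut. Their mass is at most $B$, so the increase is $O(2^{j(I)}B)$. Each power of 16 is abandoned at most once in $I$, and with probability at most $1/Q$. The expected increase in $I$ is thus $O(2^{j(I)}\tilde U(I)/Q)$. By (9), the total is $O(\delta)\,c(u)$.

3. *The error in Proposition 4.1.* A phase with $B<\min_im_i$ has empty pools and no error. In any other phase $k_j-Q\ge k_{\min}$, so the minimality of $k_j$ gives $B\le16^Q\tilde U(I)$. The budgets used in $I$ are distinct powers of 16, so these budgets sum to at most $2\cdot16^Q\tilde U(I)$. By (9) and the choice of $\beta$, the expected error is
$$O(\beta JN16^Q)\,c(u)=O(\delta)\,c(u).$$

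Adding these terms to the bound of Proposition 3.2 completes the proof. $\blacksquare$

**Theorem 6.2** *For every $\kappa\ge1$ and $\varepsilon>0$ there are constants $\delta$ and $C$ with the following property. For any fleet in the model of Section 1 that satisfies (A1) and (A2), the graph of Section 5 has at most $(2\tau^*)^C\log(2W)$ nodes per period. The graph does not depend on the demand process or the pump-storage plant, and for every choice of these,*

$$z^*\le\hat z\le(1+\varepsilon)z^*.$$

**Proof** The size bound is (7).

Take an optimal policy for (1). Apply Proposition 6.1 to its schedule as the demand unfolds, and keep its water levels. The result is a randomized nonanticipative policy for (8). By Propositions 6.1 and 2.1, its expected cost is at most $z^*+O(\delta)\,\mathbb E\,c(u)\le(1+O(\delta))z^*$. Some fixed outcome of the random choices does at least as well. A small enough $\delta$ gives the upper bound.

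Conversely, take an optimal policy for (8). The requests $v^i$ for unit $i$ are obtained by joining its words, so $\sum_ir_i\chi(v^i)$ is at most the charge of the plan. Execute the requests by Proposition 3.1, and dispatch as is optimal for $R_t$. If a requested unit is off, purchase its output. If an unrequested unit is on, run it at its minimum level. The requests do not depend on the random delays, so Proposition 3.1 applies in every scenario. This policy is always feasible, and its expected cost is at most $\hat z$. $\blacksquare$

Note that if the time constants are bounded and the costs $r_i$ are within a polynomial factor of each other, then $O(\log n)$ states suffice for fixed $\kappa$ and $\varepsilon$.

## 7 Approximation Scheme

Assume now that the data are rational and that each $f_i$ is quadratic or piecewise linear on $[g_i,G_i]$, so that $V$ can be evaluated in polynomial time. The water levels and the transition probabilities of each period are listed explicitly. The algorithm is as follows.

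- **Initialization.** For each unit with $r_i<\delta S_i/T$, add a constant to $f_i$ so that $r_i=\delta S_i/T$. Build the graph of Section 5.
- **General Step.** Solve (8) by backward recursion. A state consists of a node of the graph, a water level, and a state of the Markov chain. After period $T$, only the arc lengths are counted.
- **Operation.** Follow the resulting policy, and execute its requests as in the proof of Theorem 6.2.

**Theorem 7.1** *Fix $\kappa\ge1$ and $\varepsilon>0$. For every feasible instance of (1) that satisfies (A1) and (A2) and is encoded as above, a feasible nonanticipative policy of expected cost at most $(1+\varepsilon)z^*$ can be computed in time polynomial in the length of the input.*

**Proof** The initialization adds at most $2\delta S_i$ for each unit used by a schedule that ends by period $2T$. It therefore raises $z^*$ by a factor of at most $1+2\delta$, and it lowers the cost of no policy. It preserves (A1) and (A2), because $r_i$ only increases and a modified unit has $\tau_i\ge T\ge l_i$.

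Afterwards, $\tau^*\le T+T/\delta$. Thus $T'$, the size of the graph, and the work in the recursion are all polynomial. The guarantee follows from Theorem 6.2 and its proof when $\delta$ is a small enough multiple of $\varepsilon$. $\blacksquare$

The policy uses randomness only in the delays of Proposition 3.1, and even this can be removed. Once the requests are fixed as a policy, the cost in that proposition can be minimized for each unit separately. To do so, add the at most $L_i+l_i$ statuses of that unit to the state of the recursion.

## 8 Hard Examples

Both examples start from the NP-complete Partition problem: given positive integers $G_1,\dots,G_n$ with sum $2Z$, decide whether some of them sum to $Z$. We use these numbers as capacities, with $f_i\equiv1$, $S_i=0$, $\Lambda=\infty$, and no pump-storage plant. Assumption (A1) holds trivially.

### 8.1 Minimum On-Time Example

**Proposition 8.1** *Unless P = NP, the running time in Theorem 7.1 cannot be made polynomial in $1/\varepsilon$ as well, even for $\kappa=1$.*

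**Proof** Let $L_i=2$, $l_i=1$, and $(d_1,d_2,d_3)=(Z,2Z,Z)$. Every unit is on in period 2 and in at least one other period. The optimal cost is $2n$ if a partition exists, and at least $2n+1$ otherwise. An error of $\varepsilon=1/(3n)$ separates the two cases. $\blacksquare$

### 8.2 Minimum Off-Time Example

**Proposition 8.2** *Let $\Lambda=\infty$, $L_i=1$, and $l_i=2$. For every fixed $\gamma\in(0,1)$, it is NP-hard to approximate (1) on a scenario tree within a factor $T^{1-\gamma}$.*

**Proof** The main scenario has probability $1/2$, demand $2Z$ in period 1, and no demand afterwards. For each $t=3,\dots,T$, there is a scenario of positive probability that differs from it only in period $t$. The demand in that period is $Z$ if $t\le4$, and $2Z$ otherwise.

All units are on in period 1. A unit that is first off in period $t$ of the main scenario is unavailable for the possible peak in period $t+1$. Hence a capacity of at most $Z$ can be shut down in period 2, at most $Z$ in period 3, and none in periods $4,\dots,T-1$. If there is no partition, some unit stays on through period $T-1$, and the expected cost is at least $(T-1)/2$.

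If there is a partition, shut one half down in period 2 and the other in period 3. A peak in period 3 is served by keeping the second half on. A peak in period 4 is served by the first half, and a later peak by all units. The cost is at most $3n$ in every scenario. The ratio $(T-1)/(6n)$ exceeds $T^{1-\gamma}$ for a horizon that is polynomial in $n$. $\blacksquare$

Note that, with $\kappa=2$, this example satisfies every assumption except the price condition in (A2).

## 9 Conclusions

Under (A1), (A2), and the boundary conventions of Section 1, the exponential state space of stochastic unit commitment is not needed for any fixed relative accuracy. A single graph of polynomial size, built without knowing the demand, can imitate every schedule as it unfolds. Dynamic programming on that graph hedges nearly optimally, however often the scenarios branch. If minimum off-times are combined with a demand that must be met without purchases, no constant factor is attainable in polynomial time unless P = NP.

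Our exponent $C$ grows at least exponentially in $1/\varepsilon$, so the scheme is not a practical algorithm as it stands. We do not know whether (A1) or the condition $l_i\le\kappa\tau_i$ can be removed. Ramping limits, arbitrary initial states, and generator failures that are not modeled as added demand are also left open.
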